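# Faster array redistribution through coded collective communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned deep learning programs repeatedly redistribute arrays over a mesh of devices, and compilers implement this by copying elements between devices. We show that copying can be asymptotically suboptimal on standard topologies, and we determine the order of the worst-case loss.

We study bandwidth cost for large arrays on two-level networks. These have $n$ fully connected nodes, and each device has $B$ times more bandwidth inside its node than outside. For source arrays replicated across nodes, we construct programs from ordinary collectives and local XORs. If the nodes form an expander or a hypercube and $B\ge\sqrt n$, these programs need only a constant number of inter-node transmissions per delivered element. On power-of-two meshes, the better of such a program and a node-local exchange is within a constant factor of every protocol.

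For a simple redistribution on $P=n^2$ devices with $B=\sqrt n$, our program is $\Theta(\log P)$ times faster than the best copying protocol. This holds on the hypercube and on every bounded-degree expander. No redistribution on a network with symmetric links admits a gain of larger order.

## 1 Introduction

Large models are trained by partitioning their arrays over many accelerators. Consecutive operations often need different partitionings, so a compiler must insert redistributions between them. Rink, Paszke, Vytiniotis and Schmid [1] describe partitionings by distributed types and synthesize redistributions from portable collectives. Their programs are memory-efficient and nearly optimal among sequences of those collectives, in a cost model that ignores network distance.

They leave aside the comparison with individual device-to-device transfers. It is natural to regard the best such schedule as the ideal, and Yang [2] recently gave a polynomial-time algorithm for the optimal time of copy-and-forward resharding on a given network. Both approaches copy elements unchanged. This seems harmless, since a redistribution does not change the array.

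We show that it can cost a logarithmic factor. The cause is *partial replication*, a basic feature of distributed types. A copying protocol uses replicas as alternative places from which to fetch an element. A coded protocol can also use them to cancel interference, so that one short packet serves many destinations.

We measure bandwidth cost for large arrays, ignoring latency and local computation. Our contributions are as follows.

- We give an explicit code that delivers a message to every vertex of a high-girth regular graph of degree at least three, provided the vertices at distance $d$ know that message. Its traffic is bounded independently of $d$. (Section 4)
- We implement this code with collectives on any two-level network, for any source type that is replicated across nodes. (Section 5)
- For those source types we determine the optimal time up to a constant, on power-of-two meshes whose $n$ nodes form an expander or a hypercube, with bandwidth ratio $B\ge\sqrt n$. For one basic redistribution we also find the leading constant on two families of high-degree networks, at suitable values of $B$. (Sections 6.1 and 6.2)
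- We prove that the worst-case cost of copying, over networks of $P$ devices with symmetric links, is a factor $\Theta(\log P)$. On every large bounded-degree expander with $n$ devices per node, copying loses a factor $\Omega(\log B)$ for $2\le B\le\sqrt n$. (Section 6.3)

Coding was recently shown to beat routing for unicasts in specially constructed undirected networks [3, 4]. Our separation has a different source and needs no special topology. Indeed, on a hypercube of devices coding gains at most a factor two if neither type has replication (Proposition 6.5).

## 2 Background and motivation

### 2.1 Distributed array types

We use the notation of [1]. A *mesh* is a set of named axes with sizes, and a device is a tuple of coordinates. There are $P$ devices. A distributed dimension $c\{x_1,\dots,x_i\}S$ cuts a dimension of size $S$ into consecutive tiles of size $c$. The coordinates along $x_1,\dots,x_i$, least significant first, select the tile.

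A *distributed type* is a list of such dimensions in which no axis occurs twice. The array is replicated along the axes that do not occur. We write $\mathit{localsize}(\tau)$ for the number of elements per device. A *redistribution* $\tau_1\rightsquigarrow\tau_2$ converts between two types of the same global shape. Throughout,

$$m=\mathit{localsize}(\tau_2).$$

### 2.2 Networks and protocols

A *network* is a connected graph on the devices. Each link has a bandwidth, which is the same in both directions.

We treat an array element as a string of $w$ bits and call each bit position a *lane*. A large $w$ models an additional unpartitioned dimension. Amounts of data are measured in elements, that is, in units of $w$ bits.

**Definition 2.1.** A *protocol* is a fixed finite sequence of one-bit transmissions over links. Each transmitted bit is a function of the sender's source tile and the bits it has received. At the end, every device must compute its target tile, for every value of the array. The *time* of the protocol is the maximum, over directed links, of the data carried divided by the bandwidth.

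A protocol is *copying* if each transmitted bit and each output bit is a copy of one prescribed source or received bit. We write $T_{\rm opt}$ for the infimum of the time over all $w$ and all protocols, and $T_{\rm copy}$ for the infimum over copying protocols.

Copying protocols may split elements, relay and duplicate data, choose any replica and use unlimited memory.

Definition 2.1 is compatible with the memory constraint of [1] in the following sense. Run a protocol on $R$ batches of lanes in a pipeline, and free the source lanes of each batch when it finishes. The number of batches in flight is bounded independently of $R$. As $R\to\infty$, the elapsed time without latency tends to the time defined above. The memory per device tends to $\max(\mathit{localsize}(\tau_1),\mathit{localsize}(\tau_2))$.

**Definition 2.2.** In a *two-level network*, each axis is *fast* or *slow*. The sizes of the fast axes have product $p\ge2$, and those of the slow axes have product $n\ge2$. A device is a pair $(a,y)$ of a fast and a slow coordinate.

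- The devices with a given $y$ form a *node*. They are fully connected by links of bandwidth $B/(p-1)$, where $B\ge1$.
- The devices with a given $a$ form a *rail*. Each rail is a copy of one connected $\Delta$-regular graph $G$, with links of bandwidth $1/\Delta$. Parallel links are allowed.

Each device thus has total fast bandwidth $B$ and total slow bandwidth $1$. Let $W$ be the random-walk matrix of $G$. For $0<\lambda<1$, we call $G$ a *$\lambda$-expander* if every eigenvalue of $W$ other than $\pm1$ has absolute value at most $\lambda$.

An *exchange of size $h$* is a set of transfers inside nodes in which each device sends at most $h$ and receives at most $h$. Following Valiant and Brebner [5], cut every transfer into $p$ equal pieces and relay one piece through each device of the node. This implements the exchange by two `alltoall` operations in time at most $2h/B$.

### 2.3 Example: handing a dimension to another axis

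Take a fast axis $x$ and a slow axis $y$, both of size $n$. The *handover* is the redistribution

$$[\,1\{x\}n,\ nm\,]\ \rightsquigarrow\ [\,1\{y\}n,\ m\{x\}nm\,].$$

View the array as an $n\times n$ matrix of blocks $A[j,a]$, each of $m$ elements. Device $(a,y)$ starts with row $a$ and must end with block $A[y,a]$. For instance, the rows could be expert weights that start with one expert per device in every node, and end with one expert spread over each node.

The collectives of [1] solve this with a `dynslice` followed by an `allpermute`, at cost $m$. On a two-level network, that permutation sends blocks across the whole of $G$. Alternatively, node $j$ can use its own replica of row $j$. But this replica lies on a single device, which needs time about $nm/B$ to distribute it.

## 3 Challenge: paying for distance

We first show that copying cannot escape this conflict. We outline arguments in the text and give full proofs in Appendix A. The first lemma is the usual cut-set bound.

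**Lemma 3.1 (Cut Lemma).** Suppose that $N$ distinct elements are each wanted by some device in a set $C$, and none is initially held in $C$. If the links entering $C$ have total bandwidth $b$, then $T_{\rm opt}\ge N/b$.

Let $V_i$ be the largest number of vertices in a ball of radius $i$ in $G$.

**Lemma 3.2 (Distance Lemma).** For the handover and every integer $r\ge1$,

$$T_{\rm opt}\ge\frac{(n-1)m}{n-1+B},\qquad T_{\rm copy}\ge\frac{r(n-1)m}{n+B(V_0+\dots+V_{r-1})}.$$

The second bound holds because each replica of row $j$ can release only a little of it to the other rails. Most of the row must therefore come from distant nodes. The first bound has no such dependence on distance. A small example shows that this difference is real.

**Example 3.3 (XOR on a torus).** Let $G$ be the $4\times4$ torus, $B=9/4$ and $m=42$. Since $V_0=1$ and $V_1=5$, Lemma 3.2 gives $T_{\rm copy}\ge2520/59>42.7$.

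Work in one rail, and divide the block wanted at node $j$ as follows.

- Six elements come from the replica in node $j$.
- Six come from the replica in each of its four neighbours.
- The other twelve are named $e(o,u,j)$, where $o$ is a neighbour of $j$ and $u\ne j$ is a neighbour of $o$. Each is supplied, from the local replica, to all three neighbours of $o$ other than $j$.

Nodes at distance two have exactly two common neighbours. Hence every node supplies at most six elements of each block. One fast `alltoall` does this in time $6\cdot15/B=40$.

Each node $u$ now sends to each neighbour $o$ the XOR of the three elements $e(o,u,\cdot)$. Node $o$ forwards it to its other three neighbours. Each of them knows two terms and recovers the third. A directed slow link carries six plain elements and four XORs, which takes time $40$. Thus $T_{\rm opt}\le40<T_{\rm copy}$.

The same construction on the Hoffman–Singleton graph, with $m=90$ and $B=42/13$, takes time $91$. There, copying needs more than $111.5$.

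The cancellation in this example is familiar from index coding [6]. Two principles turn it into an unbounded gain.

> **Principle 1.** *Use spare fast bandwidth to supply the same data at several distant nodes.*

> **Principle 2.** *Let those nodes cancel interference on behalf of the nodes near the destination, which do not know the data.*

## 4 Delivery from a sphere

This section concerns an abstract graph $\Gamma$, which we later map into $G$.

**Definition 4.1.** Let $1\le\alpha<\beta$ and $d\ge1$ be integers. A finite simple graph is *$(\alpha,\beta,d)$-spreading* if the following holds whenever $\operatorname{dist}(j,v)=\ell<d$. The vertex $v$ has at most $\alpha$ neighbours at distance $\ell-1$ from $j$, and at least $\beta$ neighbours at distance $\ell+1$ from $j$.

For $s\ge3$, an $s$-regular graph of girth greater than $2d$ is $(1,s-1,d)$-spreading.

**Lemma 4.2 (Sphere Lemma).** Let $\Gamma$ be $s$-regular and $(\alpha,\beta,d)$-spreading. Let $\mathbb F$ be a finite field with at least $s$ elements. If $\alpha=1$ and $\beta=s-1$, we may instead take $\mathbb F=\mathbb F_2$.

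Suppose that each vertex $j$ wants a message $M_j$ of $\beta^d$ symbols, known to all vertices at distance exactly $d$ from $j$. Then a linear protocol delivers all messages in $d$ rounds. In total it sends fewer than $\beta^d/(\beta-\alpha)$ symbols over each directed edge.

On a cubic graph of girth greater than $2d$, this is fewer than three transmissions per delivered symbol. Copying needs $d$.

In the protocol, every vertex keeps a state that grows by a factor $\beta/\alpha$ per round. The traffic is therefore a geometric sum. To deliver one message, we solve for the packets outwards from its destination. Each vertex has enough edges from further out to correct whatever it receives from elsewhere. The unresolved corrections end up at distance $d$, where the message is known. By linearity, the solutions for all destinations can be added without increasing the traffic.

## 5 Lowering to collective operations

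Suppose that $\tau_1$ mentions no slow axis, so that every node holds the whole array. Let $\rho$ be the product of the sizes of the fast axes absent from $\tau_2$, and put $\mu=m/\rho$. Each node then wants $p\mu$ distinct elements. Let $\omega_\ell$ be the largest entry of $W^\ell$.

**Theorem 5.1 (Coded Redistribution).** Consider any two-level network and any redistribution whose source type mentions no slow axis. For all integers $s\ge3$ and $d,t\ge1$, there is a protocol of time at most

$$\max\left\{\frac{s}{s-2}\,t\mu,\ \ \frac{4(s-1)^d\,n\,\omega_{td}\,\mu+2m}{B}\right\}.$$

It consists of two exchanges, $td$ rounds of `allpermute` operations along slow links, and local copies and XORs. It needs a number of lanes polynomial in $P$, $\Delta$ and $s^d$.

We map high-girth graphs into $G$ so that each edge becomes a random walk of $t$ steps. A vertex on a sphere of radius $d$ then lands at the end of a walk of $td$ steps. Using different maps for different lanes spreads the work of supplying the spheres over many replicas. The radius $d$ improves this spreading without affecting the bound on slow traffic.

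**Corollary 5.2.** Let $n\ge4$, and let the source type mention no slow axis.

1. If $G$ is a $\lambda$-expander and $2\le B\le\sqrt n$, then $T_{\rm opt}=O_\lambda(\mu\log n/\log B)+2m/B$.
2. If $G$ is a $\lambda$-expander and $B\ge\sqrt n$, then $T_{\rm opt}=O_\lambda(\mu)+2m/B$.
3. If $G$ is a hypercube and $B\ge\sqrt n$, then $T_{\rm opt}\le16\mu+2m/B$.

These upper bounds are attained by the protocols of Theorem 5.1.

## 6 Optimal redistributions

### 6.1 Sources replicated across nodes

Let all axis sizes be powers of two, and factor the axes into axes of size two as in [1]. In a dimension of size $S$, the $i$-th most significant axis *reads* the digit $\lfloor2^i\cdot\text{index}/S\rfloor\bmod2$. Let $\kappa$ be the number of digits read by a fast axis in $\tau_1$ and by a slow axis in $\tau_2$.

**Theorem 6.1 (Optimality).** Let all axis sizes be powers of two, $n\ge4$ and $B\ge\sqrt n$. Let $G$ be a $\lambda$-expander or a hypercube. If $\tau_1$ mentions no slow axis and the redistribution needs any communication, then

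$$T_{\rm opt}=\Theta\left(\frac mB+\mu\min\left\{1,\frac{2^\kappa}{B}\right\}\right).$$

The constants depend only on $\lambda$, and are absolute for the hypercube. The better of the coded protocol and a protocol confined to the nodes attains this bound.

A compiler therefore needs to compare only two programs for this class of problems.

### 6.2 Leading constants

For the handover, the code can meet the cut bound up to a vanishing relative error.

**Theorem 6.2.** Fix an integer $D\ge2$ and $\gamma>0$. Let $G$ range over $\Delta^{-\gamma}$-expanders with $\Delta\to\infty$ and $n=\Theta(\Delta^D)$. Suppose that $B\to\infty$ and $B=o(\Delta)$. Then the handover has

$$T_{\rm opt}=(1+o(1))m,\qquad T_{\rm copy}\ge(D-o(1))m.$$

Bipartite Ramanujan graphs provide such families for every $D$ [7]. The ratio $B$ may grow arbitrarily slowly, and the coded time is asymptotically that of a fully connected slow network.

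The next theorem treats a mesh with $k$ slow axes, each of them fully connected.

**Theorem 6.3.** Fix integers $2\le d\le k$. Let $G$ be the Cartesian product of $k$ complete graphs on $q$ vertices, and let $B=q^{k-d+1/2}$. As $q\to\infty$ through powers of two, the handover has

$$T_{\rm opt}=\left(\frac{k}{k-d+1}+o(1)\right)m,\qquad T_{\rm copy}=(d+o(1))m.$$

The limiting gain is $4/3$ for $k=3$ and $d=2$. For general $k$, the best choice of $d$ gives $\lfloor(k+1)^2/4\rfloor/k$.

### 6.3 The cost of copying

Combining the preceding bounds gives our main result.

**Theorem 6.4 (Cost of Copying).**

1. Fix $\Delta\ge3$ and $\lambda<1$. For all large $n$, every $\Delta$-regular $\lambda$-expander $G$ on $n$ vertices and every $2\le B\le\sqrt n$, the handover has $T_{\rm copy}/T_{\rm opt}=\Omega_{\Delta,\lambda}(\log B)$.
2. If $G$ is a large hypercube and $B=\sqrt n$, the handover has $T_{\rm opt}\le18m$ and $T_{\rm copy}\ge(m/40)\log_2n$.
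3. Every redistribution on every network of $P\ge2$ devices with symmetric links has $T_{\rm copy}\le O(\log P)\,T_{\rm opt}$.

The handover has $P=n^2$. Hence at $B=\sqrt n$ the gain in parts 1 and 2 is $\Theta(\log P)$, the largest possible order. Part 3 follows the standard route from tree embeddings to congestion bounds [8, 9].

On hypercubes, an unbounded gain requires replication.

**Proposition 6.5.** Let the network be a hypercube with one mesh axis per direction, and let the bandwidth of a link depend only on its direction. If both types mention every axis, then $T_{\rm copy}\le2T_{\rm opt}$.

## 7 Discussion

Optimality among schedules of copies does not imply optimality of a redistribution, even up to a constant. The faster programs remain portable, since they need only standard collectives and local arithmetic. They operate on bit patterns, so floating-point data is recovered exactly.

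Our results concern bandwidth, and we have not measured an implementation. The asymptotic separations use large nodes and large arrays, and the full logarithmic gain uses a bandwidth ratio polynomial in $P$. Example 3.3 shows modest gains at small ratios. Whether they survive latency and encoding costs is an experimental question.

Two theoretical questions remain. Theorem 6.1 does not cover sources partitioned along slow axes. Also, for the handover on bounded-degree expanders with small $B$, we place $T_{\rm opt}$ only between $\Omega(m)$ and $O(m\log n/\log B)$.

## 8 Related work

**Redistribution for machine learning.** Our types and collectives come from Rink et al. [1]. Zhuang et al. [10] optimize resharding between meshes by scheduling broadcasts and balancing senders. NCCL M2N [11] provides a topology-aware resharding collective. Yang [2, Theorem 6.2] computes the optimal resharding time when blocks are handled separately and only holders and receivers duplicate them. On our networks that value is at least $T_{\rm copy}$, so Theorem 6.4 improves on it by an unbounded factor. We know of no earlier unbounded coding gain for redistribution between distributed types on a standard topology.

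**Network coding in undirected networks.** Network coding originates with Ahlswede et al. [12]. Braverman and He [13] obtain unbounded gains for multi-source multicast from locally decodable codes. Zhang, Li and Li [3], and independently Braverman and He (see [4]), refuted the conjecture that coding cannot help multiple unicasts. Cao [4] showed that the worst gain for $k$ pairs is $\Theta(\log k)$. These results design the network together with the code. We use none of their constructions, and our gain on a prescribed topology depends on replicated sources.

**Coding with side information.** Cancelling known terms from an XOR underlies index coding [6], coded caching [14] and coded distributed computing [15], including its version for switched topologies [16]. Precoding to remove interference at receivers that lack side information appears in multi-server caching [17] and cache-aided interference management [18]. The Sphere Lemma combines both ideas. Its geometrically sized layers recall Spielman's linear-time codes [19]. The additional step here is to solve the cancellation equations outwards through a multi-hop graph, which makes the traffic bound independent of distance.

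## A Proofs of lemmas and theorems

*Proof of Lemma 3.1.* Fix all elements other than the given $N$. The outputs in $C$ are then determined by the bits that enter $C$. These outputs take $2^{wN}$ different values, so at least $wN$ bits enter. A protocol of time $T$ admits at most $wbT$. ∎

*Proof of Lemma 3.2.* For the first bound, apply Lemma 3.1 to $C=\{(a,j):a\ne j\}$. This set wants $(n-1)m$ elements of row $j$ and holds none. Its entering bandwidth is $n-1+B$.

Now take a copying protocol of time $T$. Trace an output bit of $A[j,a]$, with $a\ne j$, back through its copies. This gives a path from rail $j$ to device $(a,j)$. Let $(j,y)$ be the device from which the path first leaves rail $j$. The rest of the path has at least $\operatorname{dist}_G(y,j)$ slow hops.

Paths of different bits use different transmissions, and each device $(j,y)$ sends at most $BT$ on fast links. So at least $(n-1)m-V_iBT$ of row $j$ makes more than $i$ slow hops. Sum over $0\le i<r$ and over all rows. All slow links together carry at most $n^2T$, and therefore

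$$n^2T\ge n\sum_{i<r}\bigl((n-1)m-V_iBT\bigr).$$

Rearranging gives the claim. ∎

*Proof of Lemma 4.2.* Choose $\mathbf g_1,\dots,\mathbf g_s\in\mathbb F^\alpha$ with any $\alpha$ of them independent. Choose $\mathbf h_1,\dots,\mathbf h_s\in\mathbb F^\beta$ with any $\beta$ of them independent. Vandermonde vectors work when $|\mathbb F|\ge s$. In the binary case, take all $\mathbf g_r=1$, and let the $\mathbf h_r$ be the unit vectors and the all-ones vector. Number the edges at each vertex from $1$ to $s$.

*The rules.* Vertex $v$ has states $z_i(v)$ of length $\alpha^i\beta^{d-i}$, for $0\le i\le d$. Rounds run in the order $i=d-1,\dots,0$. In round $i$, each directed edge carries a packet of length $u_i=\alpha^i\beta^{d-1-i}$.

- **Send rule.** Cut $z_{i+1}(v)$ into $\alpha$ pieces of length $u_i$. On edge $r$, send their linear combination with coefficients $\mathbf g_r$.
- **Receive rule.** Set $z_i(v)=\sum_r\mathbf h_r\otimes e_r$, where $e_r$ is the packet arriving on edge $r$.

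Independence gives two properties.

- **(S)** Any prescribed values for at most $\alpha$ outgoing packets are produced by some $z_{i+1}(v)$.
- **(R)** If at least $\beta$ incoming packets are free, they can be chosen to produce any $z_i(v)$, whatever the others are.

We make both choices by fixed linear maps.

*One message.* Fix $j$, and measure distances from $j$. We assign values, linear in $M_j$, to all states and packets. The assignment will satisfy both rules at all vertices at distance less than $d$, together with

$$z_0(j)=M_j,\qquad z_0(v)=0\ \ (v\ne j),\qquad z_i(v)=0\ \ (i>\operatorname{dist}(j,v)).\tag{1}$$

Condition (1) fixes the states of $j$. Suppose that the states at distance at most $\ell<d$ are assigned and satisfy (1). The send rule fixes all packets leaving these vertices.

Let $v$ be at distance $\ell$. Its incoming packets from distances $\ell-1$ and $\ell$ are fixed. At least $\beta$ others come from distance $\ell+1$. By (R), choose these in each round so that $v$ satisfies the receive rule. In a round $i>\ell$, the state $z_i(v)$ and the fixed packets vanish by (1). The chosen packets therefore vanish too.

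If $\ell+1<d$, let $v'$ be at distance $\ell+1$. In each round, at most $\alpha$ of its outgoing packets have just been prescribed. By (S), choose $z_{i+1}(v')$ to produce them, and put $z_0(v')=0$. Since the prescribed packets vanish for $i>\ell$, condition (1) holds at $v'$. This completes the inductive step.

After the step $\ell=d-1$, set all remaining states and packets to zero. Then $z_d=0$ everywhere. Both rules hold at distance less than $d$ by construction. They hold at distance greater than $d$ because all values there are zero. At distance exactly $d$, an assigned packet or state may differ from what its rule gives. Call this difference a *correction*. It is a linear function of $M_j$, which that vertex knows.

*All messages.* Each vertex starts with $z_d=0$ and follows the two rules. To each result it adds its corrections for all $j$ at distance $d$. By induction on rounds, every packet and state equals the sum over $j$ of the values assigned above. By (1), vertex $v$ ends with $z_0(v)=M_v$. Each directed edge carries

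$$\sum_{i<d}u_i=\frac{\beta^d-\alpha^d}{\beta-\alpha}$$

symbols. ∎

*Proof of Theorem 5.1.* We divide the lanes evenly in several ways. Indexing them by a product set makes these divisions independent.

*Step 1: replication inside nodes.* Devices of a node that share a source tile divide its lanes, in the same way in every node. Every array bit then has one *supplier* in each node. Devices of a node that share a target tile also divide its lanes, so that each must *fetch* an amount $\mu$. A final exchange of size at most $m$ completes the target tiles.

Every array bit is fetched equally often, and all $p$ fast coordinates supply equally many array bits. The total amount fetched is $np\mu$. Hence the amount fetched whose supplier has a given fast coordinate is $n\mu$, counted with multiplicity.

*Step 2: mapping a high-girth graph into $G$.* By König's theorem, the directed links of $G$ split into permutations $\pi_r$ of the nodes, for $r\in\mathbb Z_\Delta$. Their inverses also use every directed link once.

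By Erdős and Sachs [20], there is an $s$-regular graph $\Gamma_0$ of girth greater than $2d$ with $\nu=s^{O(d)}$ vertices. Orient its edges. A *labelling* assigns a word $(r_1,\dots,r_t)\in\mathbb Z_\Delta^t$ to each oriented edge $uv$. It defines a graph $\Gamma$ on pairs $(u,y)$, with edges

$$(u,y)\ \text{to}\ (v,\pi_{r_t}\cdots\pi_{r_1}y).$$

This graph covers $\Gamma_0$, so it is $s$-regular and has girth greater than $2d$. We say that $(u,y)$ *lies over* node $y$.

The sphere of radius $d$ around $(u,j)$ has $s(s-1)^{d-1}$ vertices, one for each path of length $d$ from $u$. Each such path uses distinct edges of $\Gamma_0$. Under a uniformly random labelling, its endpoint therefore lies over $y$ with probability $W^{td}(j,y)$.

Sample $n^3$ independent labellings. With each, include all $\Delta$ shifts obtained by adding one constant to every letter. This gives a list of $L=\Delta n^3$ labellings. Let $f(j,y)$ be the fraction of pairs (listed labelling, $u$) for which the sphere around $(u,j)$ has a vertex over $y$.

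The quantity $f(j,y)$ is an average of $n^3$ independent variables in $[0,1]$, each of mean at most $s(s-1)^{d-1}\omega_{td}$. By Hoeffding's inequality, it exceeds its mean by $1/n$ with probability at most $e^{-2n}$. Since $n^2e^{-2n}<1$ and $\omega_{td}\ge1/n$, we can fix a list with

$$f(j,y)\le\bigl(s(s-1)^{d-1}+1\bigr)\omega_{td}\le c:=2(s-1)^d\omega_{td}\qquad\text{for all }j,y.$$

*Step 3: supplying the spheres.* Divide the lanes among the $L\nu$ pairs (listed labelling, $u$). Each rail $a$ runs the binary protocol of Lemma 4.2 for every listed labelling, with device $(a,y)$ simulating the vertices over $y$. The message of $(u,j)$ consists of the corresponding lanes of the data that $(a,j)$ fetches. It has size $\mu/(L\nu)$, and we process it in pieces of $(s-1)^d$ bits.

Before this protocol starts, device $(a,y)$ needs a fraction $f(j,y)$ of the data fetched by $(a,j)$, for each $j$. It obtains this from the suppliers in node $y$. Each device receives at most $cn\mu$. By Step 1 and the independence of the divisions, each also sends at most $cn\mu$. This exchange and the final one together take fast time at most $(2cn\mu+2m)/B$.

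*Step 4: slow traffic.* Route each edge of $\Gamma$ along its defining walk of $t$ links. By Lemma 4.2, each directed edge carries less than $\mu/(L\nu(s-2))$.

Fix a directed edge of $\Gamma_0$ and one of the $t$ positions in its walk. For one labelling, the packets at this position move by a single permutation $\pi_r$ or $\pi_r^{-1}$. Over the $\Delta$ shifts they use every directed link once. Each directed link therefore carries less than

$$\frac L\Delta\cdot s\nu\cdot t\cdot\frac{\mu}{L\nu(s-2)}=\frac1\Delta\cdot\frac{st\mu}{s-2}.$$

Dividing by the bandwidth $1/\Delta$ gives the first term of the bound. Each of the $td$ hops consists of at most $2\Delta$ permutations.

Finally, the divisions have the following numbers of parts: at most $p$ for each of the two in Step 1, $p$ for relaying exchanges, and $L\nu$ and $(s-1)^d$ in Step 3. Their product is a sufficient number of lanes. ∎

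*Proof of Corollary 5.2.* Take $s=3$. For a $\lambda$-expander, the spectral decomposition gives $\omega_\ell\le2/n+\lambda^\ell$. Put

$$d=\lfloor\log_2\min\{B,\sqrt n\}\rfloor,\qquad t=\left\lceil\frac{\ln n}{d\ln(1/\lambda)}\right\rceil.$$

Then $n\omega_{td}\le3$ and $2^d\le B$. Theorem 5.1 gives time at most $\max\{3t\mu,\,12\mu+2m/B\}$. This proves parts 1 and 2.

For the hypercube with $n=2^k$, the matrix $W$ has eigenvalues $1-2i/k$ with multiplicities $\binom ki$. It has an orthonormal eigenbasis with entries $\pm n^{-1/2}$. For $\ell\ge k$, therefore,

$$n\omega_\ell\le\sum_i\binom ki\left|1-\frac{2i}k\right|^\ell\le2(1+e^{-2})^k\le2\cdot2^{k/4}.$$

Take $t=4$ and $d=\lceil k/4\rceil$. Then $4\cdot2^dn\omega_{td}\le16\sqrt n$, and the slow time is at most $12\mu$. This proves part 3. ∎

*Proof of Theorem 6.1.* If either type reads the $i$-th digit of a dimension of size $S$, then $2^i$ divides $S$. Hence the distinct digits read by the two types are independent fair bits for a uniformly random element.

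The $p\mu$ elements wanted by a node have prescribed values of the $\kappa$ digits. Within that node they are spread evenly over a set $K$ of $p2^{-\kappa}$ devices. After dividing lanes as in Step 1 above, one exchange of size $2^\kappa\mu$ and one of size $m$ solve the problem. This takes time at most $2(2^\kappa\mu+m)/B$. Together with Corollary 5.2, it gives the upper bound.

For the lower bound, note that some axis reads a digit in $\tau_1$ that it does not read in $\tau_2$. Otherwise no communication would be needed. If no axis reads this digit in $\tau_2$, every device lacks at least half of its target tile. If another axis reads it, a device whose two coordinates differ lacks all of its target tile. In both cases Lemma 3.1 gives

$$T_{\rm opt}\ge\frac m{2(B+1)}\ge\frac m{4B}.$$

This suffices when $\kappa=0$, because $\mu\le m$.

If $\kappa\ge1$, let $C$ consist of the devices of one node that are outside $K$. They hold none of the elements the node wants. Let $x$ be a fast axis that reads one of the $\kappa$ digits in $\tau_1$. All devices of $K$ have the same $x$-coordinate, so $C$ contains the half of the node with the other coordinate. This half wants all $p\mu$ elements if $x$ is absent from $\tau_2$, and half of them otherwise.

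The bandwidth entering $C$ is at most $p+p2^{-\kappa}B$. Lemma 3.1 gives

$$T_{\rm opt}\ge\frac{\mu}{2(1+2^{-\kappa}B)}\ge\frac\mu4\min\left\{1,\frac{2^\kappa}B\right\}.\qquad∎$$

*Proof of Theorem 6.2.* Here $\mu=m$. Fix $s$, and take $t=1$ and $d=\lceil(D+1)/\gamma\rceil$. Then $n\omega_d\le2+o(1)$. Since $B\to\infty$, the fast time in Theorem 5.1 is $o(m)$. Thus $\limsup T_{\rm opt}/m\le s/(s-2)$ for every $s\ge3$.

Both lower bounds follow from Lemma 3.2. For the second, take $r=D$ and use $B(V_0+\dots+V_{D-1})=O(B\Delta^{D-1})=o(n)$. ∎

*Proof of Theorem 6.3.* Here $n=q^k$, and distance in $G$ is Hamming distance.

*Copying.* We have $B(V_0+\dots+V_{d-1})=O(q^{k-1/2})$. Lemma 3.2 with $r=d$ gives $T_{\rm copy}\ge(d-o(1))m$.

Conversely, supply an equal share of each block at each of the $\Theta(q^d)$ nodes at distance $d$ from its destination. This is an exchange of size $O(q^{k-d}m)=o(Bm)$. Forward each share by correcting its coordinates in a fixed order. The load is invariant under translations of $\mathbb Z_q^k$, and all axes and nonzero coordinate differences are used equally often. So all slow links have equal load, and the time is $dm$ for large $q$.

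*Upper bound with coding.* Fix a large power of two $\sigma$. Partition the coordinates of each slow axis into groups of size $\sigma$, and keep only the links inside groups. The resulting graph is a disjoint union of products of $k$ complete graphs on $\sigma$ vertices. It has degree $k(\sigma-1)$ and is $(\alpha,\beta,d)$-spreading for

$$\alpha=d-1,\qquad\beta=(k-d+1)(\sigma-1).$$

Divide the lanes evenly among all choices of the $k$ partitions. For each choice, apply Lemma 4.2 in every rail, over a sufficiently large field of characteristic two.

Node $y$ lies on the sphere around $j$ for at most a fraction $((\sigma-1)/(q-1))^d$ of the choices. Supplying the spheres is therefore an exchange of size $O(q^{k-d}m)=o(Bm)$. Every slow link is kept for the same fraction of choices, so the slow time is less than

$$\frac{k(\sigma-1)}{(k-d+1)(\sigma-1)-(d-1)}\,m.$$

Let $q\to\infty$ and then $\sigma\to\infty$.

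*Lower bound with coding.* Let $Q$ be a set of $q^{d-1}$ nodes obtained by fixing $k-d+1$ coordinates. Fast coordinates and nodes share an index set, so we may define $C=\{(a,y):y\in Q,\ a\notin Q\}$. This set wants $|C|m$ distinct elements from rows in $Q$, and it holds none of them.

The slow bandwidth entering $C$ is $|C|(k-d+1)/k$. Fast links enter only from devices $(a,y)$ with $a,y\in Q$. Their bandwidth is at most $|Q|^2B=o(|C|)$. Lemma 3.1 gives the matching bound. ∎

*Proof of Theorem 6.4.* For part 1, take $r=\lfloor\frac12\log_\Delta n\rfloor$. Since $V_i\le\frac32\Delta^i$, we have $\sum_{i<r}V_i\le\Delta^r\le\sqrt n$. Lemma 3.2 gives $T_{\rm copy}\ge rm/4$. Corollary 5.2 gives $T_{\rm opt}=O_\lambda(m\log n/\log B)$.

For part 2, let $n=2^k$ and $r=\lceil k/10\rceil$. The entropy bound on binomial sums gives $V_i\le2^{0.47k}$ for $i<r$. Hence $\sum_{i<r}V_i\le\sqrt n$ for large $k$, and $T_{\rm copy}\ge rm/4$. The bound on $T_{\rm opt}$ follows from Corollary 5.2.

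For part 3, we use the theorem of Fakcharoenphol, Rao and Talwar [8] in the following form. For every metric $\delta$ on $P\ge2$ points there is a random sequence of partitions $(\Pi_i)_{i\in\mathbb Z}$ with these properties. Each partition refines the next, the parts of $\Pi_i$ have diameter at most $2^i$, and $\Pi_i$ has one part for large $i$. Moreover, for an absolute constant $c_0$,

$$\mathbb E\sum_i2^i\,\mathbf 1[\Pi_i\text{ separates }u,v]\le c_0\log P\cdot\delta(u,v).\tag{2}$$

Let $b_e$ be the bandwidth of link $e$. Give the links arbitrary positive lengths $\ell_e$, and apply (2) to the shortest-path metric.

Fix the partitions and one array element. Call a part *needy* if it wants the element and does not hold it. Choose a representative in each part, taking a holder when there is one. Join the representative of each needy part of $\Pi_i$ to that of its parent by a shortest path, of length at most $2^{i+1}$.

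The parent of a needy part is either needy or contains a holder. At low levels all parts are single devices. So the union of these paths connects every device that wants the element to a holder.

By Lemma 3.1, a part $C$ is needy for at most $T_{\rm opt}\,b(\partial C)$ elements, where $b(\partial C)$ is the bandwidth entering $C$. The total length of the subgraphs for all elements is thus at most

$$T_{\rm opt}\sum_i2^{i+1}\sum_{C\in\Pi_i}b(\partial C).$$

By (2), its expectation is at most $4c_0\log P\cdot T_{\rm opt}\sum_eb_e\ell_e$. Some choice of subgraphs therefore meets this bound. There are finitely many choices, so the statement extends by continuity to nonnegative lengths.

By the minimax theorem, there is a distribution over choices of subgraphs that uses each link $e$ at most $4c_0\log P\cdot T_{\rm opt}\,b_e$ times in expectation. Approximate it by rational weights and divide the lanes accordingly. Copying each element through its subgraph proves part 3. ∎

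*Proof of Proposition 6.5.* Call an axis *changing* if it reads different digits in the two types. Let $b_x$ be the link bandwidth of a changing axis $x$. The half-cube $x=0$ wants $Pm/4$ elements that it does not hold, and $P/2$ links enter it. Lemma 3.1 gives $T_{\rm opt}\ge m/(2b_x)$.

Assign to each changing axis its own binary digit of the lane number. First, along each changing axis in turn, use an `alltoall` to replace its source digit by that lane digit. Then, along each in turn, replace the lane digit by its target digit. The digit being introduced is never one that an axis currently reads. Each operation therefore puts $m/2$ on every directed link of its axis. The time is the maximum of $m/b_x$ over changing axes, which is at most $2T_{\rm opt}$. ∎
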